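# 2-tree inequalities for the knapsack quadratic polytope

Claude

*Autonomous unpublished manuscript*

We extend the tree inequalities of Johnson, Mehrotra and Nemhauser to a class indexed by 2-trees. For the knapsack quadratic polytope induced by a connected dependent set, we give necessary and sufficient facet conditions when the induced graph lies in the 2-tree, and for any induced graph under a condition on the leaves. If the set is minimal and the graph is series-parallel, these inequalities and those of the Boolean quadric polytope form a complete description.

*Key words:* Clustering, quadratic knapsack problem, valid inequality, facet, series-parallel graph.

## 1. Introduction and formulation

Let $G(V,E)$ be a graph with nonnegative node weights $w_v$, and let $b$ be a capacity. A node set is *independent* if its weight is at most $b$, and *dependent* otherwise. The knapsack quadratic polytope $P(G)$ is the convex hull of the solutions to

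$$\sum_{v\in V}w_vx_v\le b,\qquad x\in\{0,1\}^V,\qquad z_{uv}=x_ux_v,\quad uv\in E.$$

We assume that single nodes and adjacent pairs are independent, so that $P(G)$ has full dimension. Without the knapsack constraint we obtain the Boolean quadric polytope $\mathrm{BQP}(G)$.

Throughout, $C$ is a dependent set of $n$ nodes whose induced graph $G'=(C,E(C))$ is connected; hence $n\ge3$. The set $C$ is *minimal* if its proper subsets are independent.

Johnson, Mehrotra and Nemhauser [7] studied $P(G)$ as the column generation subproblem of min-cut clustering. Their main polyhedral theorem concerns a spanning tree $T$ of $G'$ with degrees $d_T(v)$. It states that the *tree inequality*

$$\sum_{e\in T}z_e\le\sum_{v\in C}(d_T(v)-1)x_v \tag{1}$$

is valid, and defines a facet of $P(G')$ exactly when $C\setminus\{v\}$ is independent for all leaves $v$.

We go beyond this theorem in three respects.

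1. We embed (1) in a class of *2-tree inequalities* and decide which of them are facets of $P(G')$. Theorem 4 does so for all weights when $G'$ lies in the 2-tree. Theorem 5 does so for all $G'$ under the analogue of the leaf condition.
2. For minimal $C$, we prove that the class contains every facet of $P(G')$ that has series-parallel support and is not valid for $\mathrm{BQP}(G')$ (Theorem 9). This describes $P(G')$ completely when $G'$ is also series-parallel (Corollary 10).
3. For minimal $C$, we show that tree inequalities alone suffice, together with those of $\mathrm{BQP}(G')$, if and only if $G'$ is a cactus (Corollary 11).

The subproblem displayed in [7] omits $z_{uv}\ge x_u+x_v-1$, but the polyhedral arguments there use this constraint and work with $z_{uv}=x_ux_v$. We follow the latter convention. It matters because our edge coefficients may be negative. Under it, the facet statement of [7] needs a further condition on the nontree edges, which we supply in Corollary 7.

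Tree inequalities and their variants have been studied for a cardinality constraint by Park et al. [14], Mehrotra [11], Macambira and de Souza [10] and Hunting et al. [6]. Rader [15] studied facets for general weights.

After complementing variables, (1) is the pointwise form of the bound of Hunter [5] and Worsley [19] on the probability of a union. Further bounds from pairwise data appear in Kounias and Marin [9], Veneziani [16] and Boros et al. [2], and particular members of our class may occur among them. Padmanabhan and Natarajan [13] compute sharp bounds when the data lie on a tree. Kaski et al. [8] show that the sharp bound is NP-hard to compute for unrestricted pairs.

Our validity proof combines the cubic bound of Bukszár and Prékopa [3] and Dohmen [4] with the triangle inequalities of Padberg [12]. The contribution is the facet criteria and the classification. For minimal $C$ and series-parallel $G'$, extended formulations follow from standard methods [1, 17], but we know of no earlier list of the facets in the original variables.

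Section 2 introduces the inequalities and proves the facet criteria. Section 3 proves completeness, and Section 4 comments on separation.

## 2. Subproblem polytope—2-tree inequalities

Put $y_v=1-x_v$ for $v\in C$, and identify $y$ with the set $U=\{v:y_v=1\}$ of omitted nodes. Call $U$ *feasible* if $C\setminus U$ is independent. Supersets of feasible sets are feasible, and $\emptyset$ is not feasible.

We write functions of $U$ as multilinear polynomials in $y$. A *quadratic on* a graph $K$ is such a polynomial of degree at most two, in the nodes of $K$, whose terms $y_uy_v$ all correspond to edges of $K$. The quadratics on $G'$ correspond to the affine functions of $(x,z)$.

An inequality that cuts off the all-ones point $(x,z)=\mathbf 1$ can be scaled to read $q\ge1$, with $q(\emptyset)=0$. Since $P(G')$ has full dimension, the usual facet test becomes the following.

**(F)** A valid inequality $q\ge1$ defines a facet of $P(G')$ if and only if no nonzero quadratic on $G'$ vanishes at $\emptyset$ and at all feasible $U$ with $q(U)=1$.

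### 2.1. Valid inequalities

A *2-tree* is grown from one edge by repeatedly attaching a new node $r$ to both ends of an existing edge $st$. A graph on at least two nodes is *series-parallel*, that is, has no $K_4$ minor, if and only if it is a spanning subgraph of a 2-tree [18].

Let $H$ be any 2-tree with node set $C$. The edges in $F=E(H)\setminus E(C)$ are called *artificial*. We use the following standard facts.

- $H$ has $2n-3$ edges and $n-2$ triangles, and the neighbours of each node induce a tree.
- Joining each triangle to its three edges gives a tree $\mathcal T$. The edges and triangles containing a node $v$ form a subtree $\mathcal T_v$.
- Call a subgraph that is itself a 2-tree a *piece*. Then $H$ can be grown from any piece $K$. A node $r$ outside $K$ lies *beyond* one edge of $K$, namely the first that is met in $\mathcal T$ when coming from $\mathcal T_r$. The ends of this edge separate $r$ from the rest of $K$.

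A *marking* of $H$ gives each triangle $\Delta$ an *apex* $a\in\Delta$ and an integer *load* $\lambda_\Delta\ge0$. We write $\Delta=\{a,i,j\}$ and call $ij$ the *base* and $ai,aj$ the *legs*. The triangle is *loaded* if $\lambda_\Delta>0$. A *leaf* is a node that is the apex of no triangle. Define

$$\alpha_e=1+\sum_{\Delta:\ e\text{ a leg}}\lambda_\Delta-\sum_{\Delta:\ e\text{ the base}}(1+\lambda_\Delta),\qquad \beta_v=\sum_{\Delta:\ v\text{ the apex}}(1+\lambda_\Delta).$$

The marking is *balanced* if $\alpha_e=0$ for all $e\in F$. This forces every artificial edge to be a base. A balanced marking has the *2-tree inequality*

$$\sum_{e\in E(H)\setminus F}\alpha_ez_e\le\sum_{v\in C}\beta_vx_v. \tag{2}$$

We fix a balanced marking for the rest of this section.

**Proposition 1.** *Inequality (2) is valid for $P(G)$.*

**Proof.** The number of components that $U$ induces in $H$ is

$$\kappa=\sum_{v\in C}y_v-\sum_{uv\in E(H)}y_uy_v+\sum_\Delta y_ay_iy_j,$$

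since attaching $r$ to $st$ adds $y_r(1-y_s)(1-y_t)$ to both quantities. Set

$$\rho_\Delta=(y_a-y_i)(y_a-y_j),\qquad g_\Delta=y_iy_j(1-y_a)+\lambda_\Delta\rho_\Delta,\qquad q=\kappa+\sum_\Delta g_\Delta. \tag{3}$$

The function $\rho_\Delta$ equals 1 when $U\cap\Delta$ is $\{a\}$ or $\{i,j\}$, and 0 otherwise. Hence $q(\emptyset)=0$, and $q(U)\ge1$ for $U\ne\emptyset$.

The cubic terms of $q$ cancel. Substitute $y=1-x$, noting that $\rho_\Delta$ keeps its form and that $v$ lies in $\deg_H(v)-1$ triangles. This gives $q=1+\sum_v\beta_vx_v-\sum_{uv}\alpha_{uv}x_ux_v$, so (2) is the inequality $q\ge1$. □

To recover (1), root $T$ at an edge, and regard each end of that edge as the parent of the other. For every node $v$, list its neighbours $u_1,\dots,u_d$ with the parent first. Form the triangles $\{u_m,v,u_{m+1}\}$, $1\le m<d$, with apex $v$ and load 0. Taking the nodes in order of distance from the root shows that this yields a 2-tree. Tree edges occur only as legs, and each added edge lies in a single triangle, as its base. Thus (2) becomes (1), and the two meanings of leaf agree.

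For a different example, let $G'=K_{2,k+1}$ with sides $\{s,t\}$ and $\{u,v_1,\dots,v_k\}$, and add the artificial edge $st$. Give $\{s,t,v_m\}$ apex $v_m$ and load 0, and give $\{s,t,u\}$ apex $t$ and load $k-1$. We get

$$\sum_{m=1}^k(z_{sv_m}+z_{tv_m})+kz_{tu}-(k-1)z_{su}\le\sum_{m=1}^kx_{v_m}+kx_t. \tag{4}$$

### 2.2. Facets for series-parallel graphs

A nonempty node set $W$ of a piece $K$ is *tight in $K$* if it is connected in $K$ and $g_\Delta(W)=0$ for all triangles of $K$. The second condition consists of two rules: a set containing a base contains its apex (the *base rule*), and it meets no loaded triangle in the apex alone.

By (3), the sets tight in $H$ are those with $q(U)=1$. We simply call them *tight*. If a tight set meets a piece, the intersection is tight in that piece, because a path leaving the piece returns through an end of the same edge.

Let $W$ be tight in $K$. We define its *extension* $\widehat W$ by growing $H$ from $K$. When $r$ is attached to $st$, we add $r$ to the set except in two cases: the set contains neither $s$ nor $t$, or it contains just one of them and the other is the apex of $\{r,s,t\}$.

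**Lemma 2.** *Let $W$ be tight in a piece $K$.*

(i) *$\widehat W$ is tight, and its part beyond an edge $e$ of $K$ depends only on $W\cap e$.*

(ii) *If $U$ is tight and $\emptyset\ne U\cap V(K)\subseteq W$, then $U\subseteq\widehat W$.*

(iii) *If some node of $W$ is the apex of no triangle of $K$, then $\widehat W$ contains a leaf.*

**Proof.** (i) Each added node has a neighbour in the set. A new triangle is met in nothing, one end of its base, a leg, or all its nodes. The second assertion is clear from the construction.

(ii) Use induction on the growth of $H$. If $r\in U$, then $U$ meets $st$ by connectivity, and so does $\widehat W$. If $r$ were not added, $U$ would meet $\{r,s,t\}$ exactly in its base.

(iii) Keep track of a node of the current set that is the apex of no current triangle. If it becomes the apex of $\{r,s,t\}$, then $r$ is added and takes over its role. □

Let $N$ be the space of polynomials of degree at most two that vanish at $\emptyset$ and on all feasible tight sets. We call its members *null*. By (F), (2) defines a facet exactly when no nonzero quadratic on $G'$ is null.

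For $\pi$ tight in a triangle $\Delta$, write $U_\Delta(\pi)$ for its extension, and put $U_\Delta(\emptyset)=\emptyset$. By Lemma 2, $\rho_\Delta$ is null if and only if $\Delta$ is loaded or $U_\Delta(\{a\})$ is infeasible. The $\rho_\Delta$ are linearly independent, since in any nonempty collection of triangles the one added last has a node of its own.

We need one condition on the weights.

**(B)** $U_\Delta(\{i\})$ is feasible for every triangle $\Delta$ and each end $i$ of its base.

**Lemma 3.** *If* (B) *holds, every null quadratic on $H$ is a linear combination of null functions $\rho_\Delta$.*

**Proof.** Let $p$ be a null quadratic on a piece $K$ with at least one triangle. We use induction on the number of triangles. Let $\Delta=\{r,s,t\}$ be the last triangle in a construction of $K$, with new node $r$.

By Lemma 2(i), the part of $U_\Delta(\pi)$ in $K-r$ depends only on $\pi\cap\{s,t\}$. Hence there is a quadratic $\phi$ on $\Delta$, with the same terms involving $y_r$ as $p$, such that $\phi(\pi)=p(U_\Delta(\pi))$ whenever the right side is defined.

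Every nonempty $\pi$ other than $\{a\}$ and $\{i,j\}$ is tight in $\Delta$ and contains an end of the base. Its extension is feasible by (B) and Lemma 2(ii), so $\phi(\pi)=0$. Also $\phi(\emptyset)=0$. As $\phi$ has no cubic term, its two remaining values agree, and $\phi=\mu\rho_\Delta$ for some $\mu$.

If $\rho_\Delta$ is not null, then $U_\Delta(\{a\})$ is feasible and $\mu=0$. In either case $p-\mu\rho_\Delta$ is null and does not involve $y_r$. It is zero if $K=\Delta$. Otherwise the induction hypothesis applies to $K-r$. □

**Theorem 4.** *Let $C$ be any dependent set with $G'$ connected and $G'\subseteq H$. Then (2) defines a facet of $P(G')$ if and only if* (B) *holds and the triangles with $\rho_\Delta$ null can be assigned distinct artificial edges, each triangle receiving one of its own edges.*

**Proof.** Suppose that $U_\Delta(\{i\})$ is infeasible. No feasible tight set meets $\Delta$ in $\{i\}$ or $\{i,j\}$, so $y_i(1-y_a)$ is null. If $ia$ is artificial, it is the base of another triangle, with apex $a'$, and the base rule makes $y_i(1-y_{a'})$ null. Repeating this step follows a path in $\mathcal T$, so it ends at an edge of $G'$. Thus (2) is not a facet.

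Now assume (B). Form the matrix with a row for each null $\rho_\Delta$, listing its coefficients on the edges of $F$. By Lemma 3, (2) is a facet exactly when these rows are independent. The nonzero entries are the incidences between these triangles and $F$, and they form a forest. Every minor therefore has at most one nonzero term in its expansion. So the rows are independent exactly when the assignment exists. □

In particular, (4) is a facet when $C$ is minimal. Facets for minimal sets on series-parallel graphs thus have unbounded ratios between their edge coefficients.

### 2.3. Facets for arbitrary graphs

The *distance* of a pair $u,v$ will mean the distance between $\mathcal T_u$ and $\mathcal T_v$ in $\mathcal T$. For $u,v$ nonadjacent in $H$, the shortest path between these subtrees is a *chain*

$$\Delta_1,\ e_1,\ \Delta_2,\ \dots,\ e_{k-1},\ \Delta_k,\qquad k\ge2,$$

in which $u$ occurs only in $\Delta_1$ and $v$ only in $\Delta_k$. Let $e_0$ be a leg of $\Delta_1$ containing $u$, and $e_k$ a leg of $\Delta_k$ containing $v$.

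Among $1,\dots,k$, let $f$ be the first index for which $e_f$ is a leg of $\Delta_f$, and $l$ the last for which $e_{l-1}$ is a leg of $\Delta_l$. Thus $\Delta_m$ has base $e_m$ for $m<f$, and base $e_{m-1}$ for $m>l$. In particular $l\ge f-1$.

When $f\le l$, let $c$ be the common node of $e_{f-1}$ and $e_f$, let $c'$ be that of $e_{l-1}$ and $e_l$, and put

$$\sigma_{uv}=(y_c-y_u)(y_{c'}-y_v).$$

Both $c$ and $c'$ lie on edges among $e_1,\dots,e_{k-1}$. So the quadratic terms of $\sigma_{uv}$ other than $y_uy_v$ belong to pairs of smaller distance.

We call the $\rho_\Delta$ and the $\sigma_{uv}$ *products*. Let $M$ have a row for each null product, listing its coefficients on the pairs of $C$ that are not edges of $G'$.

**Theorem 5.** *Let $G'$ be any connected graph, and suppose that $C\setminus\{v\}$ is independent for every leaf $v$ of the marking. Then the null products form a basis of $N$. Consequently, (2) defines a facet of $P(G')$ if and only if the rows of $M$, if there are any, are linearly independent.*

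**Proof.** In a nontrivial combination of products involving some $\sigma_{uv}$, the term $y_uy_v$ of such a pair of greatest distance cannot cancel. The $\rho_\Delta$ are independent, so all the products are independent.

To prove that the null products span $N$, we compare four tight sets at a time, as in [7]. Let $u,v$ be nonadjacent in $H$, and let $K$ be the piece formed by their chain. A *witness* is a set $W\subseteq V(K)\setminus\{u,v\}$ such that $W$, $W+u$, $W+v$ and $W+u+v$ are tight in $K$, and $\widehat W$ is feasible. We first show that a witness exists unless $\sigma_{uv}$ is defined and null.

A set *splits* an edge if it contains exactly one end. If it splits a base, we may include or omit the apex without violating the rules for that triangle, and can thereby split a prescribed leg.

Suppose that a set is tight in $\Delta_f\cup\dots\cup\Delta_l$ (in the edge $e_l$, if $l=f-1$) and splits $e_{f-1}$ and $e_l$. Its *continuation* to $K$ is obtained by deciding the apexes of $\Delta_{f-1},\dots,\Delta_2$ so as to split $e_{f-2},\dots,e_1$, and omitting $u$ if $f>1$. We proceed symmetrically toward $v$. The continuation is tight in $K$. It remains so when $u$ is added if $f>1$, and when $v$ is added if $l<k$.

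If $l=f-1$, continue the set consisting of one end of $e_l$. That node is the apex of no triangle of $K$. By Lemma 2(iii) the extension contains a leaf and is feasible, so we have a witness.

Now let $f\le l$, and let $U$ be feasible and tight with $\sigma_{uv}(U)\ne0$. Then $U$ contains exactly one of $c,u$ and exactly one of $c',v$. Repeated use of the base rule gives

$$e_m\subseteq U\ \text{ for some }1\le m<f\quad\Longrightarrow\quad u\in U. \tag{5}$$

We claim that $U$ splits $e_{f-1}$.

- Let $f>1$. If $e_{f-1}\subseteq U$, then $c,u\in U$ by (5), which is impossible. If $U$ misses $e_{f-1}$, then $u\in U$, and $e_{f-1}$ separates $u$ from whichever of $c',v$ lies in $U$. This contradicts connectivity.
- Let $f=1$, so that $c$ is the apex of $\Delta_1$ and $e_0=uc$. If $u\in U$, the base rule shows that $U$ misses $e_1$, again contradicting connectivity. Thus $c\in U$ and $u\notin U$. Adding $u$ then respects the rules for $\Delta_1$.

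The same holds at the other end. Let $W$ be the continuation of the part of $U$ in $\Delta_f\cup\dots\cup\Delta_l$. It has all the properties of a witness except possibly the feasibility of $\widehat W$, which we now check.

If $c\notin U$, then $W$ contains the other end of $e_{f-1}$. This is the node of $\Delta_f$ off the leg $e_f$, so it is not the apex of $\Delta_f$. It lies in no later triangle of the chain, and the earlier triangles have their apexes outside $\Delta_f$. Hence $\widehat W$ is feasible by Lemma 2(iii). The case $c'\notin U$ is symmetric.

There remains the case $c,c'\in U$ and $u,v\notin U$. We show that $U\cap V(K)\subseteq W$, working outward from $\Delta_f$. Suppose that the first failure is at the apex $r$ of $\Delta_m$, where $2\le m<f$. Since $r\notin W$, we have $e_{m-1}=rs$, where $W\cap e_m=\{s\}$. Connectivity forces $U$ to meet $e_m$, necessarily in $s$. Then (5) gives $u\in U$, a contradiction. The other end is symmetric. Lemma 2(ii) now yields $\widehat W\supseteq U$, so $W$ is a witness.

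Let $p\in N$, with quadratic coefficients $p_{uv}$. We treat the nonadjacent pairs of $H$ by nonincreasing distance. If $\sigma_{uv}$ is defined and null, subtract $p_{uv}\sigma_{uv}$ from $p$. Otherwise take a witness $W$, and set

$$A=\widehat{W+u}\setminus\widehat W,\qquad B=\widehat{W+v}\setminus\widehat W.$$

By Lemma 2, the four extensions are $\widehat W$, $\widehat W\cup A$, $\widehat W\cup B$ and $\widehat W\cup A\cup B$, and all are feasible and tight. Also $A$ consists of $u$ and nodes beyond edges of $K$ at $u$, and similarly for $B$. Thus every pair in $A\times B$ other than $(u,v)$ has greater distance, and its coefficient is already zero. Therefore

$$0=p(\widehat W\cup A\cup B)-p(\widehat W\cup A)-p(\widehat W\cup B)+p(\widehat W)=\sum_{u'\in A,\ v'\in B}p_{u'v'}=p_{uv}.$$

At the end, $p$ is a null quadratic on $H$. Condition (B) holds by Lemma 2(iii), so Lemma 3 completes the proof of the basis statement. The facet criterion follows from (F). □

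The criterion can be checked in polynomial time. A product is nonzero for at most four assignments to its nodes. For each assignment, dynamic programming over $H$ minimizes $q$ and, subject to that, maximizes the weight of $U$. This decides whether the product is null.

**Corollary 6.** *If $C$ is minimal and all loads are zero, then (2) defines a facet of $P(G')$, whatever the connected graph $G'$ may be.*

**Proof.** All tight sets are feasible, so no $\rho_\Delta$ is null. For $\sigma_{uv}$, continue and extend the set $\{c\}$ if $f=l$, and the set $e_f\cup\dots\cup e_{l-1}$ if $f<l$. The result contains $c,c'$ and omits $u,v$. Hence no product is null. □

We next specialize to trees. For $u,v$ nonadjacent in $T$, delete the first and last edges of the path between them. Let $S_{uv}$ be the union of the two components containing $u$ and $v$.

**Corollary 7.** *The tree inequality (1) defines a facet of $P(G')$ if and only if $C\setminus\{v\}$ is independent for every leaf $v$, and $S_{uv}$ is independent for every $uv\in E(C)\setminus T$.*

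**Proof.** Here $q=\sum_vy_v-\sum_{uv\in T}y_uy_v$, so the tight sets are the subtrees of $T$. If $\{v\}$ is infeasible for a leaf $v$ with neighbour $v'$, then $y_v(1-y_{v'})$ is null.

Suppose that $S_{uv}$ is dependent for a nontree edge $uv$ with tree path $R$. The quadratic $\sum_{st\in R}(y_s-y_t)^2-(y_u-y_v)^2$ vanishes on every subtree not contained in $C\setminus S_{uv}$, so it is null. Both conditions are therefore necessary.

Conversely, use the marking of Section 2.1. All edges in a chain are legs, so $f=1$ and $l=k$. The products are thus $(y_{u'}-y_u)(y_{v'}-y_v)$, one for each pair nonadjacent in $T$, where $u',v'$ are the neighbours of $u,v$ on their tree path.

The largest subtree on which this product is nonzero is $C\setminus S_{uv}$. So the product is null only if $S_{uv}$ is dependent, and then $uv\notin E(C)$. Ordered by path length in $T$, these pairs index a triangular submatrix of $M$ with unit diagonal. Theorem 5 applies. □

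The second condition cannot be dropped. Take the path $1,2,3,4,5$ with the extra edge $24$, weights $(2,2,1,2,2)$ and $b=7$. The leaf condition holds, but (1) is the sum of the valid inequalities $z_{12}+z_{24}+z_{45}\le x_2+x_4$ and $z_{23}+z_{34}-z_{24}\le x_3$.

## 3. Decomposition and complete description

In this section $C$ is minimal, so every nonempty $U$ is feasible. A valid inequality for $P(G')$ either is valid for $\mathrm{BQP}(G')$ or cuts off $\mathbf 1$. We decompose inequalities of the second kind over triangles and then read off a marking.

### 3.1. Decomposition

The next lemma uses the familiar elimination of variables along a tree decomposition; see [17].

**Lemma 8.** *Let $q$ be a quadratic on a 2-tree $H$, with $q(\emptyset)=0$ and $q(U)\ge1$ for $U\neq\emptyset$. For any triangle $\Delta_0$ we can write*

$$q=\kappa+\sum_\Delta h_\Delta, \tag{6}$$

*where $h_\Delta\ge0$ depends only on $U\cap\Delta$, $h_\Delta(\emptyset)=0$, and $h_{\Delta_0}(\Delta_0)=\min\{q(U):U\supseteq\Delta_0\}-1$.*

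**Proof.** If $H=\Delta_0$, take $h_{\Delta_0}=q-\kappa$. Otherwise grow $H$ from $\Delta_0$, and let the last step attach $r$ to $st$. Write $q=q_0+y_r\phi(y_s,y_t)$, with $q_0$ free of $y_r$. Note that $\phi(0,0)=q(\{r\})\ge1$.

The minimum of $q$ over $y_r$ is $q'=q_0+\min(0,\phi)$. This is a quadratic on $H-r$ satisfying the same hypotheses. Apply induction to $q'$, and take $h_{\{r,s,t\}}=q-q'-y_r(1-y_s)(1-y_t)$. □

### 3.2. Facets with series-parallel support

**Theorem 9.** *Let $C$ be minimal, let $G'$ be connected, and let $H$ be a 2-tree on $C$. Suppose that a facet defining inequality of $P(G')$ cuts off $\mathbf 1$ and has coefficient zero on every edge outside $H$. Then it is a positive multiple of (2) for exactly one balanced marking of $H$.*

**Proof.** Write the inequality as $q\ge1$ with $q(\emptyset)=0$, and call $U$ tight if $q(U)=1$. By (F), every node lies in a tight set.

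The graph $H-F$ is connected. Otherwise $q$ would be additive over a partition of $C$ into two nonempty parts, and each tight set would lie in one part. For an edge $uv$ of $G'$ between the parts, $y_uy_v$ would contradict (F).

A subset of a triangle $\Delta$ *occurs* if it equals $U\cap\Delta$ for a tight $U$. In any decomposition (6), $h_\Delta$ vanishes on the subsets that occur.

Label a triangle $123$ and write $h$ for $h_\Delta$. Since $q$ has no cubic term,

$$h(12)+h(13)+h(23)=1+h(1)+h(2)+h(3)+h(123). \tag{7}$$

Let $m_\Delta(12)=h(12)-h(1)-h(2)$ be the coefficient of $y_1y_2$ in $h$. Since $q$ has no term on an artificial edge,

$$\sum_{\Delta\supset e}m_\Delta(e)=1,\qquad e\in F. \tag{8}$$

From (7) we also get

$$m_\Delta(12)+m_\Delta(13)=1+h(123)-h(1)-h(23). \tag{9}$$

*Claim 1. For every edge $uv$ of $H$, some tight set contains $u$ but not $v$.*

Fix $u$, and let $A$ consist of its neighbours in $H$ that belong to every tight set containing $u$. Suppose that $A\ne\emptyset$. Applying (F) to $y_u(1-y_v)$ shows that $uv\in F$ for $v\in A$. Add (8) over these $|A|$ edges.

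A triangle $\{u,v,t\}$ with $v,t\in A$ occurs in full, so it contributes at most 1 by (9). If $v\in A$ and $t\notin A$, then $\{u,v\}$ occurs, and the triangle contributes $m_\Delta(uv)\le0$. The neighbours of $u$ induce a tree, so there are at most $|A|-1$ triangles of the first type. This gives $|A|\le|A|-1$, a contradiction.

*Claim 2. Every edge of $H$ is contained in a tight set.*

Let $Z$ be the set of edges for which this fails, and suppose that $Z\ne\emptyset$. By (F), $Z\subseteq F$. Use Lemma 8 with a triangle $\Delta_0$ having an edge in $Z$. Then $h_{\Delta_0}(\Delta_0)>0$.

Add (8) over $Z$, and consider a triangle with an edge in $Z$. It does not occur in full, so each of its edges outside $Z$ occurs. If both its edges at a node are in $Z$, that node occurs alone. Up to relabelling there are three cases.

- Only $12$ is in $Z$. Then $h(13)=h(23)=0$, and the contribution is $1+h(3)+h(123)$ by (7).
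- Only $12$ and $13$ are in $Z$. Then $h(1)=h(23)=0$, and the contribution is $1+h(123)$ by (9).
- All three edges are in $Z$. Then $h(1)=h(2)=h(3)=0$, and the contribution is $1+h(123)$ by (7).

Thus $|Z|>\tau$, where $\tau$ counts the triangles with an edge in $Z$.

On the other hand, $H-Z$ is connected, so its cycle space has dimension $n-2-|Z|$. It contains $n-2-\tau$ triangles, and the triangles of a 2-tree are independent in the cycle space. Hence $\tau\ge|Z|$. This contradiction proves Claim 2.

*Claim 3. Let each $p_\Delta$ be a function of $U\cap\Delta$ that vanishes at $\emptyset$ and on the subsets that occur. If $\sum_\Delta p_\Delta=0$, then every $p_\Delta$ is zero.*

Otherwise take the last triangle with $p_\Delta\ne0$ in a construction of $H$, formed by attaching $r$ to $st$. Since the sum is zero, $p_\Delta$ depends only on $(y_s,y_t)$. By Claims 1 and 2 it vanishes at all four values of this pair, a contradiction.

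Now fix a decomposition (6) and a triangle $\Delta$. By (7), $h_\Delta$ is positive on some pair $ij$, which therefore does not occur. Let $a$ be the third node. Claim 2 shows that $\Delta$ occurs, and Claim 1 for $ia$ and $ja$ shows that $\{i\}$ and $\{j\}$ occur. This applies to every pair on which $h_\Delta$ is positive, so there are two possibilities.

(a) $h_\Delta(a)=\lambda_\Delta>0$. Then $ij$ is the only positive pair, and $h_\Delta(ij)=1+\lambda_\Delta$. Thus $h_\Delta$ has the form $g_\Delta$ of (3), with a real load.

(b) $h_\Delta$ vanishes except on pairs, and its values $\theta_{\Delta e}=h_\Delta(e)$ satisfy

$$\sum_{e\subset\Delta}\theta_{\Delta e}=1. \tag{10}$$

Regard the positive numbers $\lambda_\Delta$ and $\theta_{\Delta e}$ as unknowns in the system (8), (10). In (8), a triangle of type (a) contributes $1+\lambda_\Delta$ to its base and $-\lambda_\Delta$ to each leg. A triangle of type (b) contributes $\theta_{\Delta e}$ to $e$.

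The system has integer right sides and coefficients $0,\pm1$. The bipartite graph of its nonzero coefficients lies in a subdivision of $\mathcal T$, so it is a forest. The matrix is therefore totally unimodular.

Its columns are also independent. Indeed, a kernel vector defines changes $p_\Delta$ of the functions $h_\Delta$. These have no cubic term, and vanish at $\emptyset$ and on all subsets that occur. Their sum has no term on $F$, so it is a quadratic on $G'$ and is zero by (F). By Claim 3, the kernel vector is zero.

The solution is thus unique and integral. All loads in (a) are integers. In (b), one $\theta_{\Delta e}$ equals 1, so $h_\Delta=g_\Delta$ with base $e$ and load 0. We have obtained a marking, and (8) says that it is balanced.

If two markings give $q$, Claim 3 applied to the differences of their functions $g_\Delta$ shows that they coincide. □

For minimal $C$, Theorems 5 and 9 together determine all facets of $P(G')$ that cut off $\mathbf 1$ and have series-parallel support. When $G'$ itself is series-parallel, Theorems 4 and 9 give the following.

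**Corollary 10.** *Let $C$ be minimal and $G'$ connected and series-parallel. Fix a 2-tree $H\supseteq G'$ on $C$. The facets of $P(G')$ that cut off $\mathbf 1$ correspond bijectively, through (2), to the balanced markings whose loaded triangles can be assigned distinct artificial edges of their own. The polytope $P(G')$ consists of the points of $\mathrm{BQP}(G')$ that satisfy these inequalities.* □

This description is explicit. Padberg [12] proved that, for series-parallel $G'$, the polytope $\mathrm{BQP}(G')$ is given by his odd cycle inequalities together with

$$\max(0,x_u+x_v-1)\le z_{uv}\le\min(x_u,x_v),\qquad uv\in E(C).$$

For instance, if $G'$ is a 2-tree, exactly $3^{n-2}$ facets cut off $\mathbf 1$. When all its triangles share one edge, $G'$ has only $n2^{n-3}$ spanning trees. The tree inequalities are then an exponentially small fraction of these facets.

### 3.3. When trees suffice

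A *cactus* is a connected graph in which no two nodes are joined by three internally disjoint paths.

**Corollary 11.** *Let $C$ be minimal and $G'$ connected. The tree inequalities and the inequalities of $\mathrm{BQP}(G')$ describe $P(G')$ if and only if $G'$ is a cactus.*

**Proof.** Let $G'$ be a cactus. It is series-parallel, so consider a marking from Corollary 10.

Every artificial edge is a base. By induction outward in $\mathcal T$, the ends of a leg of a triangle are joined by a path of $G'$ whose inner nodes lie beyond that leg. If the base of a loaded triangle is artificial, balance makes it a leg of another loaded triangle. A second induction therefore gives such a path for the base of each loaded triangle.

Suppose that two triangles have the same base $e$. Their legs supply two paths between the ends of $e$. Either $e$ lies in $G'$, or balance makes it a leg of a loaded triangle. Both cases give a third internally disjoint path, which is impossible.

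So the bases are distinct. Balance now says that the null quadratic $\sum_\Delta\lambda_\Delta\rho_\Delta$ has no term on $F$, and (F) forces all loads to vanish. Hence $q=\sum_vy_v-\sum_{uv\in T}y_uy_v$, where $T\subseteq E(C)$ consists of the $n-1$ edges of $H$ that are not bases. As $q\ge1$ on nonempty sets, $T$ has no cycle. Thus the facet is a tree inequality.

Conversely, let $R_1,R_2,R_3$ be internally disjoint paths from $s$ to $t$, where $R_1$ and $R_2$ have inner nodes. Let $e$ be the first edge of $R_3$. Give a parent $v^+$ to each node $v$ other than $t$ and the inner nodes of $R_2$. On $R_1$, including $s$, and in the interior of $R_3$, take the next node toward $t$. For a node off the three paths, take a neighbour closer to them.

With $D(R)=\sum_{uv\in R}(y_u-y_v)^2$, put

$$q=y_t+\sum_vy_v(1-y_{v^+})+\tfrac12\big[D(R_2)+D(R_3\setminus\{e\})-D(\{e\})\big].$$

The bracket is nonnegative because $R_2\cup R_3$ is a cycle. If the other terms vanish at a nonempty $U$, then $U$ avoids $R_1\cup R_3$ and contains an inner node of $R_2$. The bracket is then at least 2. So $q\ge1$ is valid.

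Partition $C$ into two sides by cutting $e$, one edge of $R_1$ and one edge of $R_2$, and placing each node off the paths with its parent. Both sides have $q=1$. Two such partitions can be chosen to cross, meaning that all four intersections of their sides are nonempty.

If the tree inequalities $q_T\ge1$ sufficed, Farkas' lemma would give multipliers $\mu_T\ge0$ with $q-1\ge\sum_T\mu_T(q_T-1)$ on all subsets of $C$. Evaluation at $\emptyset$ shows that some $\mu_T$ is positive. Every set with $q=1$ is then a subtree of that $T$. But two partitions of a tree into two subtrees cannot cross. □

## 4. Separation and remaining cases

If $H\subseteq G'$, every marking is balanced. With zero loads, (2) reads

$$\sum_{e\in E(H)}z_e\le\sum_\Delta(x_a+z_{ij}).$$

Given $C$, $H$ and a point $(x^*,z^*)$, a most violated inequality of this form is found in linear time by choosing, in each triangle, the apex that minimizes $x_a^*+z_{ij}^*$. For minimal $C$ the result is a facet of $P(G')$, by Corollary 6. If also $G'=H$, Corollary 10 shows that this is an exact separation procedure for points of $\mathrm{BQP}(G')$.

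Our facet results concern $P(G')$, as does the theorem of [7]; we have not treated lifting to the nodes outside $C$. The completeness results require $C$ to be minimal, and they do not cover facets whose support has a $K_4$ minor.
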